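\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Pow}{\mathrm{Power}}

\begin{document}

\title{On the Sample Size and Signal Strength Needed for FDR Controlled Variable Selection Without a Sparsity Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The weighted Benjamini--Hochberg method of Sarkar (2023) controls the false discovery rate (FDR) in a Gaussian linear model with $d$ variables, $n>d$ observations and unknown variance, for a fixed design and every coefficient vector. This paper asks how small $n$ and the signal can be under the same guarantee, at a level $\alpha<1/2$, when $s$ coefficients are nonzero. (i) For $s<n<d$ and a design in general position, we prove that the power is at most $\min\{1,\alpha+\alpha\max(\frac{s}{d-n},\frac{n}{d-s})\}$. We construct methods that come arbitrarily close to this bound as the noise vanishes, for almost all values of the nonzero coefficients. In this sense full power is attainable exactly when $n\ge d-\alpha s/(1-\alpha)$. (ii) For standard Gaussian designs with $s\to\infty$, $s\le\min(n,d)/3$ and $n\ge d-o(s)$, the squared coefficient-to-noise ratio needed for full power has the exact order $\log(ed/s)/n+1/[\sqrt{s}\,\{(n-d)_++s\}]$, whereas the weighted method needs at least order $1/(n-d+1)$. The method attaining this order uses $s$, but only for its power. Our methods involve exhaustive searches over subsets.
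\end{abstract}

\section{Introduction}

The false discovery rate (FDR) of Benjamini and Hochberg (BH, 1995) is a standard measure of error when variables are selected in a linear regression with $d$ variables and $n$ observations. The strongest guarantee in common use holds in finite samples, for the design at hand, and for every value of the coefficients and of the noise variance. It cannot be taken for granted from the BH method, which is now known to fail for some correlated two-sided Gaussian tests [Dobriban (2026), Lei (2026)]. The knockoff based methods of Barber and Cand\`es (2015) and Sarkar and Tang (2022) provide it when $n\ge 2d$. Sarkar (2023) obtained it from a weighted BH method that needs only $n>d$, and pointed to the range below $2d$ as the advantage of his method.

Other methods for this range are given by Fithian and Lei (2022), Sarkar and Zhang (2025), Ghosh and Sarkar (2025) and, for prespecified directions, Freestone et al.\ (2026). Sengupta and Janson (2026) exploit sparsity to gain power. For $n<d$, the methods we know of change the guarantee. They average over a known distribution of the design [Cand\`es et al.\ (2018)], test coefficients of a reduced model [Barber and Cand\`es (2019)], or assume sparsity and are asymptotic [Javanmard and Javadi (2019)]. The closest negative result is that of Li and Fithian (2021), who bound the power of all fixed-design knockoff methods, but not of other methods.

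This paper asks how far any method with Sarkar's guarantee can go. Two barriers suggest themselves. When $n<d$ and the design is in general position, no single coefficient can be tested. When $n$ is slightly above $d$, each least squares estimate has a greatly inflated variance. We show that neither is the true barrier.

First, if there are $s<n$ nonzero coefficients and the design is in general position, we find the exact limit on the power when $n<d$ (Theorems 1 and 2). Full power at low noise remains possible down to $n=d-\alpha s/(1-\alpha)$, and no further. The reason is that, generically, a shortage of $d-n$ observations allows any $d-n$ of the signals to be explained away, but no more than that at once. The FDR tolerates this amount of error.

Second, for Gaussian designs with $s\to\infty$, $s\le\min(n,d)/3$ and $n\ge d-o(s)$, we find the order of the weakest signals that can be recovered (Theorems 3 and 4). This covers the whole range $d\le n<2d$ with unknown variance, including $n=d$, where there are no residual degrees of freedom. For $n=d+1$ and $s$ proportional to $d$, the order is smaller, by a factor of at least $\sqrt d$, than what the weighted BH method requires.

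We borrow several ideas. Bounding false discoveries through the null sets that survive a test is due to Genovese and Wasserman (2006) and Goeman and Solari (2011). Meinshausen (2015) exploits the fact that a group of variables can be significant when none of its members is. Our variance bound is in the spirit of work on orthogonal saturated designs [see Wu and Wang (2007)]. The factor $\sqrt s$ has the same origin as in honest confidence balls [Li (1989), Baraud (2004)]. Separating noise from signal by contrasting weak and strong singular directions is the idea of Janson et al.\ (2017). The analysis of best subsets and the use of Fano's inequality follow Wainwright (2009), and the chi-square method is that of Ingster and Suslina (2003).

Section 2 sets up notation and basic lemmas. Section 3 contains the methods and the main results. Section 4 compares them with the weighted BH method, and Section 5 lists what remains open.

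\section{Preliminaries}

We observe
\[
Y=X\beta+\tau\xi,\qquad \xi\sim N_n(0,\mathbf I),
\]
where $X$ is a known $n\times d$ matrix of any rank, and $\beta\in\mathbb R^d$ and $\tau>0$ are unknown. Write $\theta=X\beta$, $S=\{i:\beta_i\ne0\}$, $s=|S|$ and $I_0=S^c$. A method is a possibly randomized rule that selects a set $R\subseteq[d]=\{1,\ldots,d\}$. Its FDR and power are
\[
\mathrm{FDR}=\E\,\frac{|R\cap I_0|}{|R|\vee1},\qquad \Pow=\E\,\frac{|R\cap S|}{s}.
\]
The level $\alpha\in(0,1/2)$ is fixed throughout.

\begin{definition}\rm
A method is \emph{valid} for $X$ if $\mathrm{FDR}\le\alpha$ for all $\beta\in\mathbb R^d$ and $\tau>0$.
\end{definition}

Our impossibility results use validity only at the true $\tau$, so they also hold when $\tau$ is known. We put
\[
k=(d-n)_+,\qquad \nu=(n-d)_++s,\qquad \ell(j)=j\log(ed/j),\quad \ell(0)=0 .
\]
The function $\ell$ increases on $[0,d]$, and $\sum_{i\le j}\binom di\le e^{\ell(j)}$.

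For $A\subseteq[d]$, let $X_A$ consist of the columns in $A$, and let $P_A$ be the orthogonal projection onto their span. Define
\[
N_A=\mathbf I-P_A,\qquad Q_A=P_{[d]}-P_{A^c}.
\]
Then $Q_A$ is a projection of rank at most $|A|$, and $Q_AXb=N_{A^c}X_Ab_A$ for every $b$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

Let $\Psi_j$ be the cdf of $\chi^2_j$ and $\bar\Psi_j=1-\Psi_j$. Given $\delta\in(0,\alpha)$, define $u_0=0$ and
\[
\delta_j=\frac{\delta}{3(j+1)(j+2)\binom dj},\qquad
u_j=\bar\Psi_j^{-1}(\delta_j),\qquad
\hat\sigma^2=\min_{A:\,|A|<n}\frac{\|N_AY\|^2}{\Psi^{-1}_{n-|A|}(\delta_{|A|})}.
\]
The first lemma shows that $\hat\sigma$ is an upper confidence bound for $\tau$, even when $n\le d$.

\begin{lemma}
For all $X,\beta,\tau$, we have $\PP(\hat\sigma<\tau)\le\delta/3$. If $\Lambda_A$, $A\subseteq[d]$, are non-random orthogonal projections with ranks at most $|A|$, then $\PP(\|\Lambda_A\xi\|^2>u_{|A|}\mbox{ for some }A)\le\delta/3$.
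\end{lemma}

{\it Proof.} The variable $\|N_AY\|^2/\tau^2$ is non-central chi-square with at least $n-|A|$ degrees of freedom, so it is stochastically at least $\chi^2_{n-|A|}$. Also, $\|\Lambda_A\xi\|^2$ is stochastically at most $\chi^2_{|A|}$. Both claims follow from $\sum_A\delta_{|A|}\le\delta/3$. \hfill$\Box$

\medskip
The next lemma collects known results.

\begin{lemma}
Let $G$ be an $r\times t$ matrix of independent $N(0,1)$ variables, and let $x>0$.
\begin{itemize}
\item[(a)] $\PP(\|G\|\ge\sqrt r+\sqrt t+x)\le e^{-x^2/2}$.
\item[(b)] If $q=r-t+1\ge1$, the least singular value satisfies $\PP(\sigma_{\min}(G)\le x\sqrt r)\le(exr/q)^q$.
\item[(c)] If $t\to\infty$, $r/t\to1$ and $x\le2$, the proportion of singular values below $x\sqrt t$ tends in probability to $\pi^{-1}\int_0^x\sqrt{4-z^2}\,dz$.
\item[(d)] If $B$ is symmetric with trace zero, then $\PP(\xi'B\xi>2\|B\|_F\sqrt x+2\|B\|x)\le e^{-x}$.
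\end{itemize}
\end{lemma}

Part (a) is in Davidson and Szarek (2001). Part (b) is due to Chen and Dongarra (2005), in the form given by Halko et al.\ (2011, Proposition A.3); for $t=1$ it follows from Chernoff's bound. Part (c) is the law of Marchenko and Pastur (1967). For (d), see Boucheron et al.\ (2013, Example 2.12).

For the results on signal strength, let $\cB(s,a)$ be the set of $\beta$ with exactly $s$ nonzero entries, each at least $a\tau$ in absolute value. We consider sequences of $(n,d,s,a)$ satisfying the following.

\begin{assumption}
The entries of $X$ are independent $N(0,1)$ variables, independent of $\xi$. Moreover, $s\to\infty$, $s\le\min(n,d)/3$ and $d=O(n)$.
\end{assumption}

Under this assumption the power is averaged over $X$, but validity is still required for each realized $X$. In the proofs we rescale so that $\tau=1$. We write ``w.h.p.'' for ``with probability tending to one, uniformly over $\cB(s,a)$''. The positive constants $c,C$ may change from line to line, but not along the sequence.

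\begin{lemma}
Let Assumption 1 hold, with $\tau=1$, $\beta\in\cB(s,a)$ and $\alpha/d\le\delta<\alpha$. Fix $\epsilon\in(0,1)$. Then $u_j\le C\ell(j)$ for all $j$, and the following hold w.h.p.
\begin{itemize}
\item[(a)] $\hat\sigma\le C$.
\item[(b)] $\|\Lambda_A\xi\|^2\le C\ell(|A|)$ for all $A$, for any given family as in Lemma 1 that depends only on $X$ and $S$.
\item[(c)] $\|Xv\|^2\ge cn\|v\|^2$ for all $v$ with at most $2s$ nonzero entries.
\item[(d)] $\|Q_J\theta\|^2\ge ca^2s\nu$ for all $J\subseteq S$ with $|J|>k+\epsilon s$.
\item[(e)] $\|Q_J\theta\|^2\ge ca^2sd$ for all $J$ with $|J|>k+\epsilon d$ and $|J\cap S|>\epsilon s$.
\end{itemize}
\end{lemma}

{\it Proof.} For $j\ge1$ we have $\log(1/\delta_j)\le C\ell(j)$, so Lemma 2(a) with $t=1$ bounds $u_j$. Part (b) is then Lemma 1 with $\delta=\alpha/d$.

For (a), take $A=S$ in the definition of $\hat\sigma$. The numerator is at most $\|\xi\|^2\le2n$ w.h.p. The denominator is at least $cn$ by Lemma 2(b), since $n-s\ge2n/3$ and $\delta_s\ge e^{-Cn}$. For (c), apply Lemma 2(b), with $q\ge n/3$ and a small $x$, to the at most $2^d$ submatrices with $2s$ columns.

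Finally, $\|Q_J\theta\|^2=\|N_{J^c}X_J\beta_J\|^2$ is distributed as $\|\beta_J\|^2\chi^2_r$ with $r=n-d+|J|$. In both (d) and (e), $\|\beta_J\|^2\ge\epsilon a^2s$. In (d) there are at most $2^s$ sets and $r\ge\epsilon\nu\ge\epsilon s$. In (e) there are at most $2^d$ sets and $r\ge\epsilon d$. Apply Lemma 2(b) with $t=1$ and $(ex)^\epsilon=1/4$. \hfill$\Box$

\section{Main Results}

\subsection{The sample size}

For $n<d$, we say that $X$ is in \emph{general position} if any $n$ of its columns are linearly independent. This holds almost surely for every design drawn from a density. For $1\le s<n<d$, define
\begin{equation}\label{Pi}
\kappa=1+\max\Big\{\frac{s}{d-n},\frac{n}{d-s}\Big\},\qquad \Pi=\min\{1,\alpha\kappa\}.
\end{equation}
Put $\Pi=1$ for $n\ge d$. Since $s(d-s)-kn=(s-k)(n-s)$, the maximum in (\ref{Pi}) is attained by its first term exactly when $s\ge k$. Hence $\Pi\le2\alpha$ when $n\le d-s$, and
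\[
\Pi=1\quad\mbox{if and only if}\quad n\ge d-\frac{\alpha s}{1-\alpha}.
\]

\begin{theorem}
Let $1\le s<n<d$ and let $X$ be in general position. For every valid method, every $\beta$ with $s$ nonzero entries and every $\tau$,
\[
\Pow\le\PP(R\ne\emptyset)\le\Pi .
\]
\end{theorem}

{\it Proof.} The first inequality is clear. Let $f(A)=\E\{|R\cap A|/(|R|\vee1)\}$. This function is additive in $A$, with $f([d])=\PP(R\neq\emptyset)$ and $f(S^c)\le\alpha$. If $|J|=k$, then $X_{J^c}$ is invertible, so $Xb=X\beta$ for some $b$ with $b_J=0$. The law of $R$ is the same under $b$ and $\beta$, so validity gives $f(J)\le\alpha$.

If $s\ge k$, averaging over $J\subseteq S$ gives $f(S)\le\alpha s/k$, and so $f([d])\le\alpha+\alpha s/k$. If $s<k$, averaging over $J\supseteq S$ gives $f(S)+\frac{k-s}{d-s}f(S^c)\le\alpha$, and so $f([d])\le\alpha+\alpha n/(d-s)$. \hfill$\Box$

\medskip
The following method, which uses neither $s$ nor $\tau$, shows that the bound cannot be lowered. For a probability distribution $\mu$ on the subsets of $[d]$, let $f_\mu(I)=\sum_R\mu(R)|R\cap I|/(|R|\vee1)$. Here and below, ties are broken by a fixed rule.

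\begin{definition}[Method A]\rm
Fix $\delta\in(0,\alpha)$, and let
\[
\cN=\{I\subseteq[d]:\ \|Q_JY\|^2\le\hat\sigma^2u_{|J|}\mbox{ for all }J\subseteq I\}.
\]
Let $\hat S$ be the complement of a largest member of $\cN$. Draw $R$ from a distribution $\mu$ that maximizes $\sum_R\mu(R)|R\cap\hat S|$ subject to $f_\mu(I)\le\alpha-\delta$ for all $I\in\cN$.
\end{definition}

\begin{theorem}
(i) Method A is valid for every design.

(ii) Let $1\le s<n<d$, let $X$ be in general position, and fix $S$ of size $s$. For Lebesgue-almost every $\beta_S$,
\[
\liminf_{\tau\to0}\Pow\ge(1-\delta)(1-\delta/\alpha)\,\Pi .
\]

(iii) Under Assumption 1, with $\delta=\alpha/d$, if $a^2\nu/\log(ed/s)\to\infty$, then $\Pow-\Pi\to0$ uniformly over $\cB(s,a)$.
\end{theorem}

The proof rests on an explicit feasible distribution.

\begin{lemma}
Let $1\le s<n$ and $\epsilon\ge0$. Suppose that every $I\in\cN$ satisfies
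\begin{equation}\label{dich}
|I\cap S|\le\epsilon s,\qquad\mbox{or}\qquad |I\cap S|\le k+\epsilon s\ \mbox{ and }\ |I|\le k+\epsilon d .
\end{equation}
Then Method A satisfies
\[
\E\Big\{\frac{|R\cap S|}{s}\ \Big|\ X,Y\Big\}\ge\frac{\alpha-\delta}{\alpha+\epsilon}\,\Pi-\frac{|\hat S\triangle S|}{s}.
\]
\end{lemma}

{\it Proof.} We first find $\mu$ with $\mu(R\supseteq S)=\Pi$ and $f_\mu\le\alpha+\epsilon$ on $\cN$. If $k=0$, the point mass at $S$ will do. If $k>0$, put
\[
\lambda=\Pi/\kappa\le\alpha,\qquad x=(\kappa-1)/s,\qquad y=1/(d-s).
\]
Then $x\ge y$, because $n>s$. Give mass $p_1=\lambda s(x-y)$ to $S$, mass $p_2=\lambda dy$ to $[d]$, and the rest to $\emptyset$. We have $p_1+p_2=\Pi$ and $f_\mu(I)=p_1|I\cap S|/s+p_2|I|/d$.

In the first case of (\ref{dich}), $|I|\le d-s+\epsilon d$, so $f_\mu(I)\le\epsilon+\lambda$. In the second case,
\[
f_\mu(I)\le\epsilon+\lambda\{(x-y)\min(k,s)+yk\}=\epsilon+\lambda,
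\]
since $x=1/k$ if $k\le s$, and $xs=n/(d-s)$ otherwise.

Multiplying the masses of the nonempty sets by $(\alpha-\delta)/(\alpha+\epsilon)$ makes $\mu$ feasible. The optimal value is therefore at least $\frac{\alpha-\delta}{\alpha+\epsilon}\Pi s-|S\setminus\hat S|$. The lemma follows from $|R\cap S|\ge|R\cap\hat S|-|\hat S\setminus S|$. \hfill$\Box$

\medskip
{\it Proof of Theorem 2.} (i) For $J\subseteq I_0$ we have $Q_JY=\tau Q_J\xi$, so $\PP(I_0\in\cN)\ge1-\delta$ by Lemma 1. On this event the conditional FDR given $Y$ is at most $\alpha-\delta$. Hence $\mathrm{FDR}\le\alpha$.

(ii) If $|I|>k$ and $i\in I\cap S$, general position implies that the $i$th column lies outside the span of $X_{I^c}$. The linear map $\beta_S\mapsto Q_I\theta$ is then nonzero. Thus, for almost every $\beta_S$, $Q_I\theta=0$ forces $I\cap S=\emptyset$ or $|I|\le k$.

Taking $A=S$ in its definition shows that $\hat\sigma\to0$ almost surely as $\tau\to0$. So, with probability tending to one, every $I\in\cN$ has $Q_I\theta=0$, and (\ref{dich}) holds with $\epsilon=0$. If also $I_0\in\cN$, then $\hat S=S$, because $d-s>k$. Now apply Lemma 4.

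(iii) Fix a small $\epsilon>0$. By Lemma 1 and Lemma 3(a,b), w.h.p.\ $I_0\in\cN$ and
\[
\|Q_J\theta\|^2\le C\ell(|J|)\qquad\mbox{whenever } J\subseteq I\in\cN .
\]
Take $J=I\cap S$. Since $\ell(s)=o(a^2s\nu)$, Lemma 3(d) gives $|I\cap S|\le k+\epsilon s$. This proves (\ref{dich}) if $k=0$. If $k>0$, then $\nu=s$ and $\ell(d)=d=o(a^2sd)$, so Lemma 3(e) with $J=I$ completes the proof of (\ref{dich}).

Since $I_0\in\cN$, we have $|\hat S|\le s$. For small $\epsilon$, therefore,
\[
|\hat S^c|\ge d-s\ge k+\tfrac23\min(n,d)>k+\epsilon d .
\]
Now (\ref{dich}) gives $|S\setminus\hat S|\le\epsilon s$, and so $|\hat S\triangle S|\le2\epsilon s$. Apply Lemma 4 and let $\epsilon\to0$. Theorem 1 gives the matching upper bound. \hfill$\Box$

\subsection{The signal strength}

Method A pays for a union bound over null sets. We now remove this cost and show that the critical order of $a^2$, when $k=o(s)$, is
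\begin{equation}\label{rho}
\rho^2=\frac{\log(ed/s)}{n}+\frac1{\nu\sqrt s}.
\end{equation}
The difficulty is that a chi-square test at this scale would need $\tau^2$ to relative accuracy $s^{-1/2}$, while there may be no residual degrees of freedom. We use instead directions in which the design is very weak. A coefficient vector with many zeros in the selected set cannot put much of its misfit in these directions.

Fix an integer $s\le d$ and $\eta\in(0,1/4]$, and put $j=\lceil\eta s\rceil$. For $y\in\mathbb R^n$, let $T(y)$ maximize $\|P_Ty\|$ over sets $T$ of size $s$. For each set $T$ of size $s$ we use the following notation:
\begin{itemize}
\item $L_T$ is the orthogonal complement of the span of $X_{T^c}$;
\item $F_T$ is the projection onto a $j$-dimensional subspace of $L_T$, chosen to minimize $\|F_TX\|$;
\item $B_T=N_T(Q_T-\lambda_TF_T)N_T$, where $\lambda_T=\tr(Q_TN_T)/\tr(F_TN_T)$;
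\item $\Lambda_{T,A}=P_{T\cup A}-P_{T\setminus A}$, a projection of rank at most $|A|$.
\end{itemize}
If $F_T$ or $\lambda_T$ is undefined, put $B_T=0$. In all cases $\tr(B_T)=0$.

\begin{definition}[Method B]\rm
Take $\delta=\alpha/2$. Call $b\in\mathbb R^d$ \emph{retained} if, with $T=T(Xb)$,
\begin{align}
\|\Lambda_{T,A}(Y-Xb)\|^2&\le\hat\sigma^2u_{|A|}\quad\mbox{for all }A\subseteq[d],\label{B1}\\
(Xb)'B_TXb-Y'B_TY&\le\sqrt{3/\delta}\,\big\{2\hat\sigma^4\|B_T\|_F^2+4\hat\sigma^2\|B_TXb\|^2\big\}^{1/2}.\label{B2}
\end{align}
Select $T(Y)$ if no retained $b$ has more than $\alpha s/2$ zero entries in $T(Y)$. Otherwise select nothing.
\end{definition}

The conditions are semialgebraic in $(Y,b)$, so the rule is measurable.

\begin{theorem}
(i) Method B is valid for every design and every choice of $s$ and $\eta$, whatever the true number of nonzero coefficients.

(ii) Let Assumption 1 hold with $k=o(s)$, and let $\eta$ be a sufficiently small constant, depending only on $\alpha$. If $a/\rho\to\infty$, the power of Method B tends to one uniformly over $\cB(s,a)$.
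\end{theorem}

\begin{theorem}
Under Assumption 1, if $a/\rho\to0$, every sequence of valid methods satisfies
\[
\limsup\ \inf_{\beta\in\cB(s,a)}\Pow\le2\alpha .
\]
\end{theorem}

We prove two lemmas before Theorem 3. Both assume the conditions of its part (ii), with $\tau=1$. Note that $d\le2n$ eventually. Put
\[
\omega=\frac{na^2}{\log(ed/s)},\qquad \Gamma=a^2s\nu .
\]
Then $\omega\to\infty$ and $\Gamma/\sqrt s\to\infty$. Since $\nu/n\ge s/d$, we also have $\Gamma\ge\omega s^2/d$.

The first lemma confines all the relevant sets $T$ to a small non-random family.

\begin{lemma}
There is a non-random $H>0$, with $H=o(s)$ and $\sqrt{s(H+1)}=o(\Gamma)$, for which the following holds w.h.p. If $y=Y$, or $y=Xb$ with $b$ retained, then $T=T(y)$ belongs to
\[
\cT=\{T:|T|=s,\ \ell(|T\triangle S|)\le H\}
\]
and $\|N_T\theta\|^2\le CH$. Moreover, the vector $\tilde b$ supported on $T$ with $X\tilde b=P_Ty$ satisfies $\|\tilde b-\beta\|^2\le Ca^2s/\omega$.
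\end{lemma}

{\it Proof.} Let $A=T\triangle S$, $h=|A|$ and $U=T\cup S$. Then
\[
\Lambda:=P_U-P_{T\cap S}=\Lambda_{T,A}=\Lambda_{S,A}.
\]
Apply Lemma 3(b) to the family $\Lambda_{S,\cdot}$, and use Lemma 3(a) and (\ref{B1}). Since $y-\theta=\xi-(Y-y)$, this gives $\|\Lambda(y-\theta)\|^2\le C\ell(h)$.

By the definition of $T(y)$, $\|(P_U-P_T)y\|\le\|(P_U-P_S)y\|$. Both projections are dominated by $\Lambda$. The first maps $\theta$ to $N_T\theta$ and the second maps it to $0$. Hence $\|N_T\theta\|\le2\|\Lambda(y-\theta)\|$. As $|S\setminus T|=h/2$, Lemma 3(c) yields
\[
c\,na^2h\le\|N_T\theta\|^2\le C\ell(h).
\]
It follows that $h\le ed\,\{s/(ed)\}^{c_1\omega}$ for a constant $c_1>0$. Since $\ell(h)\le2\sqrt{edh}$, we may take
\[
H=2ed\,\{s/(ed)\}^{c_1\omega/2}=o(s^3/d^2).
\]
Then $H=o(s)$ and $sH=o(s^4/d^2)=o(\Gamma^2)$, as required.

Finally, $X(\tilde b-\beta)=P_T(y-Y)+P_T\xi-N_T\theta$. Each term has squared norm at most $C\ell(s)$. For the first term use (\ref{B1}) with $A=T$, and for the second use $\|P_T\xi\|\le\|\Lambda_{S,U}\xi\|$. Lemma 3(c) now gives $\|\tilde b-\beta\|^2\le C\ell(s)/n=Ca^2s/\omega$. \hfill$\Box$

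\medskip
Note that $|\cT|\le e^H$, and that $|T\triangle S|\le H$ for $T\in\cT$. For $J\subseteq T\cap S$, let $E_{T,J}$ be the space of $v\in\mathbb R^T$ such that $v_J$ is a multiple of $\beta_J$.

\begin{lemma}
There is $\gamma>0$, depending only on $\alpha$, such that for every sufficiently small fixed $\eta$ the following hold w.h.p.\ for all $T\in\cT$.
\begin{itemize}
\item[(a)] $\|Q_TX\|\le4\sqrt\nu$. Also, $\|Q_TX_Tv\|\ge2\gamma\sqrt\nu\,\|v\|$ for all $J\subseteq T\cap S$ with $|J|\ge\alpha s/4$ and all $v\in E_{T,J}$.
\item[(b)] $\|F_TX\|\le4\eta\sqrt s$ and $0\le\lambda_T\le2/\eta$. Consequently $\|B_T\|\le C$ and $\|B_T\|_F\le C\sqrt s$.
\item[(c)] $\|B_T\xi\|\le C\sqrt s$ and $\xi'B_T\xi\le o(\Gamma)$, with a non-random $o(\Gamma)$.
\end{itemize}
\end{lemma}

{\it Proof.} (a) Condition on $X_{T^c}$. In an orthonormal basis of $L_T$, the matrix $Q_TX_T=N_{T^c}X_T$ is $r\times s$ standard Gaussian, where $r=n-d+s=\nu-k\sim\nu$. Its restriction to the fixed space $E_{T,J}$ is $r\times t$ standard Gaussian, with $t=s-|J|+1$. Since $k=o(s)$, eventually
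\[
q=r-t+1=n-d+|J|\ge\alpha\nu/5 .
\]
There are at most $2^se^H\le e^s$ pairs $(T,J)$. Apply Lemma 2(a) with $x=2\sqrt\nu$, and Lemma 2(b) with $x$ defined by $(5ex/\alpha)^{\alpha/5}=e^{-2}$. Each bound fails with probability at most $e^{-2s}$.

(b) Keep $s-k$ rows of the Gaussian matrix that corresponds to $T=S$. The limit in Lemma 2(c) at $x=4\eta$ exceeds $2\eta$. So w.h.p.\ $L_S$ contains a subspace of dimension $2j$ on which $\|X'z\|\le4\eta\sqrt s\,\|z\|$. The vectors in this subspace that are orthogonal to $X_{S\setminus T}$ lie in $L_T$, and they form a space of dimension at least $2j-H\ge j$. This proves the bound on $\|F_TX\|$.

By Lemma 3(c), $\|F_TP_T\|^2\le16\eta^2s/(cn)$ with $c$ free of $\eta$. This is at most $1/2$ for small $\eta$. Then $\tr(F_TN_T)\ge j/2$, while $0\le\tr(Q_TN_T)\le s$, so $0\le\lambda_T\le2/\eta$. The bounds on $B_T$ follow, since its rank is at most $2s$.

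(c) Condition on $X$. The first bound follows from (b), the rank of $B_T$, Lemma 2(a) with $t=1$, and $|\cT|=e^{o(s)}$. For the second, use Lemma 2(d) and a union bound with $x=H+z$, where $z\to\infty$ so slowly that $z\le s$ and $\sqrt{sz}=o(\Gamma)$. \hfill$\Box$

\medskip
{\it Proof of Theorem 3.} (i) For the true $\beta$, the set $T=T(X\beta)$ is non-random. Since $\tr(B_T)=0$, the variable $Y'B_TY$ has mean $\theta'B_T\theta$ and variance $2\tau^4\|B_T\|_F^2+4\tau^2\|B_T\theta\|^2$. By Lemma 1 and Chebyshev's inequality, $\beta$ is retained with probability at least $1-\alpha/2$. When it is retained, the proportion of false selections is at most $\alpha/2$. Hence $\mathrm{FDR}\le\alpha$.

(ii) Take $\eta\le\gamma^2/64$ small enough for Lemma 6, and work on the events of Lemmas 3, 5 and 6. Suppose that a retained $b$ has more than $\alpha s/2$ zeros in $T(Y)$, and let $T=T(Xb)$. Since $B_T=N_TB_TN_T$,
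\begin{equation}\label{obs}
Y'B_TY\le C\|N_T\theta\|^2+2\|N_T\theta\|\,\|B_T\xi\|+\xi'B_T\xi\le CH+C\sqrt{sH}+o(\Gamma)=o(\Gamma).
\end{equation}

Both $T$ and $T(Y)$ lie in $\cT$, so $J=\{i\in T\cap S:b_i=0\}$ has at least $\alpha s/2-2H\ge\alpha s/4$ elements. The vector $v=(b-\beta)_T$ lies in $E_{T,J}$, and $\|v\|^2\ge\alpha a^2s/4$. Let $w=(b-\tilde b)_T$, with $\tilde b$ as in Lemma 5 for $y=Xb$. Then $\|w-v\|\le C\|v\|/\sqrt\omega$. Put $D=\nu\|w\|^2$. By Lemma 6(a), eventually
\[
D\ge c\,\Gamma\qquad\mbox{and}\qquad\|Q_TX_Tw\|^2\ge\gamma^2D .
\]

Now $N_TXb=X(b-\tilde b)$, and both $Q_T$ and $F_T$ annihilate $X_{T^c}$. Therefore, by Lemma 6(a,b),
\[
(Xb)'B_TXb=\|Q_TX_Tw\|^2-\lambda_T\|F_TX_Tw\|^2\ge(\gamma^2-32\eta)D\ge\gamma^2D/2,
\]
and $\|B_TXb\|\le12\sqrt D$. Together with (\ref{obs}), condition (\ref{B2}) gives
\[
\gamma^2D/2\le o(\Gamma)+C(\sqrt s+\sqrt D).
\]
This is eventually impossible, because $D\ge c\,\Gamma$ and $\Gamma/\sqrt s\to\infty$. None of the bounds depends on $b$. So w.h.p.\ the method selects $T(Y)$, which contains all but $o(s)$ elements of $S$. \hfill$\Box$

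\medskip
{\it Proof of Theorem 4.} Passing to subsequences, we may assume that $na^2/\log(ed/s)\to0$ or that $a^2\nu\sqrt s\to0$. Fix $\epsilon\in(0,1)$, and let all nonzero coefficients equal $a$.

\emph{Case 1: $na^2/\log(ed/s)\to0$.} Draw $S$ uniformly among sets of size $s$. Let $\PP$ be the joint law of $(S,X,Y,R)$, and let $\PP_0$ be the law obtained when $Y$ is replaced by $\xi$. The Kullback--Leibler divergence of $\PP$ from $\PP_0$ is $nsa^2/2=o(\ell(s))$. Consider the event
\[
\mathcal E=\{|R|\ge\epsilon s,\ |R\cap S|\ge|R|/2\}.
\]
Under $\PP_0$, the sets $S$ and $R$ are independent. With $p=s/d\le1/3$, the hypergeometric bound of Hoeffding (1963) states that $\PP_0(|R\cap S|\ge|R|/2\mid R)\le\{4p(1-p)\}^{|R|/2}$. Hence $\PP_0(\mathcal E)\le e^{-c\epsilon\ell(s)}$. Fano's inequality gives
\[
\PP(\mathcal E)\le\frac{nsa^2/2+\log2}{\log\{1/\PP_0(\mathcal E)\}}\to0 .
\]
Outside $\mathcal E$, either $|R|<\epsilon s$ or more than half of the selections are false. By validity and Markov's inequality, the latter has probability at most $2\alpha$. So the power averaged over $S$ is at most $\epsilon+2\alpha+o(1)$.

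\emph{Case 2: $a^2\nu\sqrt s\to0$.} Fix $S$, and define
\[
\phi_i=\E\Big\{\frac{\mathbf 1(i\in R,\ |R|\ge\epsilon s)}{|R|\vee1}\ \Big|\ X,Y\Big\}.
\]
Then
\begin{equation}\label{phi}
0\le\phi_i\le\frac1{\epsilon s},\qquad \Pow\le\epsilon+\sum_{i=1}^d\E\phi_i .
\end{equation}
Let $M=X_S'Q_SX_S$. By Lemma 2(a), $\|M\|\le16\nu$ w.h.p. We condition on such an $X$, so that $a^2\|M\|_F\le16a^2\nu\sqrt s\to0$.

Let $\zeta_i$, $i\in S$, be independent, equal to $1/\epsilon$ with probability $\epsilon$ and to $0$ otherwise. Put $b_i=a\zeta_i$ and $\Delta_i=b_i-a$ for $i\in S$. Choose $b_{S^c}$ with $X_{S^c}b_{S^c}=-P_{S^c}X_S\Delta$, so that $Xb=\theta+Q_SX_S\Delta$. Let $\bar\PP$ be the law of $Y$ under this random $b$, and $\bar\PP_i$ its law given $\zeta_i=0$.

Each $\Delta_i$ is centered and lies in an interval of length $a/\epsilon$. Its moment generating function is therefore at most that of $N(0,z)$, where $z=a^2/(4\epsilon^2)$. Apply this in turn to $\Delta$ and to an independent copy $\tilde\Delta$. With $\PP_\beta$ the law of $Y$ under $\beta$, we obtain
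\[
1+\chi^2(\bar\PP,\PP_\beta)=\E\exp(\Delta'M\tilde\Delta)\le\det(\mathbf I-z^2M^2)^{-1/2}\to1 .
\]
Setting $\zeta_i$ to zero moves the mean of $Y$ by a distance $a\zeta_i\sqrt{M_{ii}}$. So the total variation distance between $\bar\PP_i$ and $\bar\PP$ is at most $a\sqrt{M_{ii}}\to0$. Hence $\bar\PP_i$ approaches $\PP_\beta$ in total variation, uniformly in $i$.

Validity at $b$, averaged over $\zeta$, gives $(1-\epsilon)\sum_{i\in S}\bar\E_i\phi_i\le\alpha$. Validity at $\beta$ gives $\sum_{i\notin S}\E_\beta\phi_i\le\alpha$. By (\ref{phi}), the power is at most $\epsilon+\alpha/(1-\epsilon)+\alpha+o(1)$.

Letting $\epsilon\to0$ in both cases proves the theorem. \hfill$\Box$

\section{Further discussion}

\subsection{The weighted BH method}

Sarkar (2023) proves FDR control one hypothesis at a time. His proof shows that
\begin{equation}\label{budget}
\E\Big\{\frac{\mathbf 1(i\in R)}{|R|\vee1}\ \Big|\ X\Big\}\le g_i(X)\ \mbox{ whenever }\beta_i=0,\qquad\sum_{i=1}^dg_i(X)\le\alpha,
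\end{equation}
where, in his notation, $g_i=\bar\Psi_{1,n-d}(w_i\bar\Psi^{-1}_{1,n-d}(\alpha_1))$. The guarantees of Fithian and Lei (2022) and Ghosh and Sarkar (2025) have the same form. This form alone limits the power, however the weights and critical constants are chosen.

\begin{proposition}
Let $n\ge d$, let $X$ have independent $N(0,1)$ entries, and let all nonzero coefficients equal $a\tau$. Every method satisfying (\ref{budget}) has
\[
\Pow\le\alpha+2\{a^2(n-d+1)\}^{1/4}.
\]
\end{proposition}

{\it Proof.} For $i\in S$, the vector $\theta-Q_{\{i\}}\theta$ equals $Xb$ for some $b$ with $b_i=0$. The laws of $Y$ under $b$ and $\beta$ are within total variation distance $\|Q_{\{i\}}\theta\|/\tau$, whose mean is at most $a\sqrt{n-d+1}$. By (\ref{phi}) and (\ref{budget}), $\Pow\le\epsilon+\alpha+a\sqrt{n-d+1}/\epsilon$ for every $\epsilon>0$. Optimize over $\epsilon$. \hfill$\Box$

\medskip
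Under Assumption 1 with $n\ge d$, we have $\rho^2(n-d+1)\to0$ whenever $(n-d+1)\log(ed/s)=o(d)$. There is then a range of signals in which Method B has power tending to one, while every method satisfying (\ref{budget}) has limiting power at most $\alpha$. For example, let $n=d+1$ and $s\asymp d^{2/3}$. The weighted BH method needs $a^2$ of order at least one, but the optimal order is $(\log d)/d$.

\subsection{Saturated and supersaturated designs}

At $n=d$, the rate (\ref{rho}) is $\log(ed/s)/d+s^{-3/2}$. The first term is the cost of locating the signals. The second is the cost of ruling out dense coefficient vectors that imitate them. It dominates when $s$ is below the order $(d/\log d)^{2/3}$, so that the sparsest problems are by far the hardest.

For $n<d$, take $d=10{,}000$, $s=1{,}800$ and $\alpha=0.1$. Then $\Pi$ equals $1$ at $n=9{,}800$, $0.5$ at $n=9{,}550$, and $0.2$ at $n=8{,}200$. Under Assumption 1 with $s$ proportional to $d$, Theorem 2(iii) attains $\Pi$ as soon as $na^2\to\infty$. By Theorem 4, a power above $2\alpha$ cannot be guaranteed when $na^2\to0$.

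Full power below $n=d$ does not depend on randomization. Consider the rule that selects $\hat S$ if $|I\cap\hat S|\le(\alpha-\delta)|\hat S|$ for all $I\in\cN$, and nothing otherwise. It is valid by the proof of Theorem 2(i). Under the conditions of Theorem 2(iii), w.h.p.\ $|I\cap\hat S|\le k+2\epsilon s$ on $\cN$ and $|\hat S\cap S|\ge(1-\epsilon)s$. Its power therefore tends to one whenever $\limsup k/s<\alpha$.

\section{Concluding remarks}

For designs in general position, the sample size requirement of the weighted BH method can be lowered to $d-\alpha s/(1-\alpha)$ without losing full power at low noise, and it cannot be lowered further. For nearly square Gaussian designs, the larger gain is in signal strength, and Proposition 1 shows that it requires giving up FDR bounds proved one hypothesis at a time.

Three questions remain open. First, both methods search over exponentially many subsets, and we do not know whether the limits can be reached in polynomial time. Second, Method B needs $s$ for its power, while Method A adapts to $s$ but is proved to work only under a stronger condition on the signal. Third, when $d-n$ is proportional to $s$ and $s=o(d)$, the critical order of $a^2$ for a power above $2\alpha$, where such power is attainable, is only shown to lie between $\rho^2$ and $\log(ed/s)/s$.

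\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Baraud, Y. (2004). Confidence balls in Gaussian regression. {\it Ann. Statist.} 32.

Barber, R. F. and Cand\`es, E. J. (2015). Controlling the false discovery rate via knockoffs. {\it Ann. Statist.} 43.

Barber, R. F. and Cand\`es, E. J. (2019). A knockoff filter for high-dimensional selective inference. {\it Ann. Statist.} 47.

Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. {\it J. R. Stat. Soc. B} 57.

Boucheron, S., Lugosi, G. and Massart, P. (2013). {\it Concentration Inequalities}. Oxford University Press.

Cand\`es, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: `model-X' knockoffs for high dimensional controlled variable selection. {\it J. R. Stat. Soc. B} 80.

Chen, Z. and Dongarra, J. J. (2005). Condition numbers of Gaussian random matrices. {\it SIAM J. Matrix Anal. Appl.} 27.

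Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In {\it Handbook of the Geometry of Banach Spaces}, Vol.\ I.

Dobriban, E. (2026). The Benjamini--Hochberg procedure can fail to control the FDR for correlated two-sided Gaussian tests. arXiv:2607.12208.

Fithian, W. and Lei, L. (2022). Conditional calibration for false discovery rate control under dependence. {\it Ann. Statist.} 50.

Freestone, J., Tarr, G., Muller, S. and Keich, U. (2026). Response-guided knockoffs for prespecified directional FDR control in linear models. arXiv:2608.29083.

Genovese, C. R. and Wasserman, L. (2006). Exceedance control of the false discovery proportion. {\it J. Amer. Statist. Assoc.} 101.

Ghosh, D. and Sarkar, S. K. (2025). Dependence-aware false discovery rate control in two-sided Gaussian mean testing. arXiv:2511.19960.

Goeman, J. J. and Solari, A. (2011). Multiple testing for exploratory research. {\it Statist. Sci.} 26.

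Halko, N., Martinsson, P.-G. and Tropp, J. A. (2011). Finding structure with randomness. {\it SIAM Rev.} 53.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. {\it J. Amer. Statist. Assoc.} 58.

Ingster, Yu. I. and Suslina, I. A. (2003). {\it Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

Janson, L., Barber, R. F. and Cand\`es, E. (2017). EigenPrism: inference for high dimensional signal-to-noise ratios. {\it J. R. Stat. Soc. B} 79.

Javanmard, A. and Javadi, H. (2019). False discovery rate control via debiased lasso. {\it Electron. J. Stat.} 13.

Lei, L. (2026). How much can Gaussian dependence inflate the Benjamini--Hochberg procedure's FDR? arXiv:2607.14812.

Li, K.-C. (1989). Honest confidence regions for nonparametric regression. {\it Ann. Statist.} 17.

Li, X. and Fithian, W. (2021). Whiteout: when do fixed-X knockoffs fail? arXiv:2107.06388.

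Marchenko, V. A. and Pastur, L. A. (1967). Distribution of eigenvalues for some sets of random matrices. {\it Math. USSR-Sb.} 1.

Meinshausen, N. (2015). Group bound: confidence intervals for groups of variables in sparse high dimensional regression without assumptions on the design. {\it J. R. Stat. Soc. B} 77.

Sarkar, S. K. (2023). On controlling the false discovery rate in multiple testing of the means of correlated normals against two-sided alternatives. arXiv:2304.05261.

Sarkar, S. K. and Tang, C. Y. (2022). Adjusting the Benjamini--Hochberg method for controlling the false discovery rate in knockoff-assisted variable selection. {\it Biometrika} 109.

Sarkar, S. K. and Zhang, S. (2025). Shifted BH methods for controlling false discovery rate in multiple testing of the means of correlated normals against two-sided alternatives. {\it J. Statist. Plann. Inference} 236.

Sengupta, S. and Janson, L. (2026). Co-sufficient weighting: leveraging sparsity for more powerful variable selection in the linear model. arXiv:2610.42122.

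Wainwright, M. J. (2009). Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. {\it IEEE Trans. Inform. Theory} 55.

Wu, S. S. and Wang, W. (2007). Step-up simultaneous tests for identifying active effects in orthogonal saturated designs. {\it Ann. Statist.} 35.

\endgroup
\end{document}
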